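# Multi-Stage Machine Learning for Nonparametric Instrumental Variable Regression: Sharp Bounds on the Number of Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning estimators for nonparametric instrumental variables (NPIV) regression typically either run in two stages under extra conditions, or iterate between a treatment model and an instrument model. We determine how much iteration is needed in the worst case. We consider all procedures in which a treatment learner and an instrument learner, each of unlimited power, exchange polynomially many bits over $K$ stages. Suppose outcomes are bounded and both function classes are symmetric convex ensembles of bounded base learners, whose number is a sufficiently large polynomial in the sample size $n$. If the classes contain the structural function and all first-stage regression functions, the minimax error in the weak metric is $n^{-1/4}+K^{-3/2}$, up to logarithms. No fixed number of stages is therefore uniformly consistent, and about $n^{1/6}$ stages are necessary and sufficient to match the accuracy of the reduced form. For bounded linear functionals whose debiasing nuisance lies in the instrument class, the minimax error is $n^{-1/2}+K^{-2}$ up to logarithms, so near root-$n$ accuracy takes about $n^{1/4}$ stages. Our algorithms use only constrained least-squares fits and provide finite-sample confidence intervals.

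## 1 Introduction

Two-stage least squares is popular in part because it is just two regressions. A long line of work asks whether this simplicity can survive when both regressions use flexible machine learning models. The target is the structural function $f_0$ solving $\mathbb E[Y|Z]=\mathbb E[f_0(D)|Z]$, for an outcome $Y$, treatment $D$ and instruments $Z$ (Newey and Powell, 2003). Most estimators that are flexible on both sides alternate between two models many times (Dikkala et al., 2020; Xu et al., 2020).

Bruns-Smith (2025) proposes a non-iterative alternative, Two-Stage Machine Learning (2SML). It learns a basis of instruments from the reduced form $\mathbb E[Y|Z]$ and then fits $f_0$ once. Under an additional condition on the fitted function, its error is governed by the reduced-form prediction problem. This raises a basic question. Can some procedure with two stages, or any fixed number, always be as accurate as the reduced form? If not, how many stages does it take?

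We answer both questions. We allow a stage to be any computation on the treatment side or the instrument side. We limit only the number of stages $K$ and the number of bits passed between the sides, which may be any fixed polynomial in $n$. This is enough to pass polynomially many features, residual vectors or kernel matrices.

The leading case is bounded convex ensembles, such as ensembles of trees, whose dictionary of base learners is too large to pass in full. Assume bounded outcomes and correctly specified classes. Up to logarithms, the minimax errors are as follows.

| Target | Requirement on the instrument class | Error with $K$ stages | Stages to reach the statistical rate |
|---|---|---|---|
| Structural function, weak metric | Contains $\mathbb E[f(D)\mid Z]$ for every candidate $f$ | $n^{-1/4}+K^{-3/2}$ | $n^{1/6}$ |
| Bounded linear functional | Contains the debiasing nuisance | $n^{-1/2}+K^{-2}$ | $n^{1/4}$ |

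For general bounded symmetric convex classes of Gaussian width at most $w\in[1,\sqrt n]$, the minimax weak error is $(w^2/n)^{1/4}+\min\{K^{-1},wK^{-3/2}\}$, again up to logarithms. Strong instruments reduce the need for iteration but do not remove it. When the measure of ill-posedness is bounded by a fixed $\tau>1$, reaching the statistical rate for ensembles takes order $\log n$ stages.

The lower bounds apply to every learner and every way of extracting a basis. We construct an IV model in which each relevant instrument can be recognized only from the previous relevant treatment feature, and conversely. Estimating $f_0$ then requires following a chain of pointers between the two sides. These are worst-case results. They use either high-dimensional treatments and instruments, or scalar ones with irregular black-box classes, and they do not contradict the good performance of 2SML on particular datasets.

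The upper bounds come from repeating a 2SML-style step. We regress the current residual on the instruments, add the prediction as a new instrument, and refit subject to all the moment conditions found so far. We stabilize the refit by averaging regressions on random labels. One sample is reused throughout, and its error does not accumulate across stages.

Section 2 defines multi-stage procedures and reviews earlier work. Sections 3 and 4 give the algorithms. Section 5 states the guarantees, and Section 6 concludes.

## 2 Problem Setup

We observe $n$ iid copies of $(Y,D,Z)$ satisfying
$$Y=f_0(D)+\epsilon,\qquad \mathbb E[\epsilon|Z]=0. \tag{1}$$
Any covariates are included in both $D$ and $Z$. Write $\mathcal Tf=\mathbb E[f(D)|Z]$. We have a class $\mathcal F$ of functions of $D$ and a class $\mathcal G$ of functions of $Z$. Besides $f_0$, we estimate $\theta_0=\mathbb E[m(f_0;D)]$, where $m$ is linear in $f$.

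**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the population $L_2$ inner product and norm, with a subscript $n$ for their sample versions. The weak error is $\|\mathcal T(\hat f-f_0)\|$ and the strong error is $\|\hat f-f_0\|$. In sample expressions, we identify a function with its vector of fitted values. The Gaussian width of a class $\mathcal A$ is
$$w_n(\mathcal A)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{a\in\mathcal A}\frac1{\sqrt n}\sum_{i=1}^n\nu_i\,a(x_i),\qquad \nu_i\overset{iid}{\sim}\mathcal N(0,1).$$

### 2.1 Multi-Stage Procedures

**Definition 1** ($K$-Stage Procedure). *The treatment side holds $(Y_i,D_i)_{i\le n}$, $\mathcal F$ and $m$. The instrument side holds $(Y_i,Z_i)_{i\le n}$ and $\mathcal G$. They share tuning parameters and random numbers. In each stage, each side performs an arbitrary computation on what it holds and has received. After each of the first $K-1$ stages, the sides exchange messages of predetermined lengths, totaling at most $B$ bits over the whole procedure. In stage $K$, the treatment side outputs the estimate.*

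We call $B$ the budget. The estimate $\hat f$ may be any square-integrable function. Our algorithms satisfy Definition 1 as written. Our lower bounds hold even if the procedure is given either one of two advantages:

- **Known classes.** Both sides know $\mathcal F$, $\mathcal G$ and $m$.
- **Shared data.** Both sides see the entire dataset, while each class remains a black box available only to its own side.

With both advantages, one side could solve the whole problem alone, and counting stages would have no meaning.

### 2.2 Previous Approaches

#### 2.2.1 NPIV Estimators

Table 1 places common estimators within Definition 1.

*Table 1: NPIV Estimators as Multi-Stage Procedures*

| Estimator | What is passed | Stages |
|---|---|---|
| Sieve IV (Newey and Powell, 2003) | Instrument basis | 2 |
| Kernel IV (Singh et al., 2019) | Kernel matrices | 2 |
| 2SML (Bruns-Smith, 2025) | Learned basis | 2 |
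| Deep Feature IV (Xu et al., 2020) | Learned features | $O(1)$ per update |
| Ensemble IV (Dikkala et al., 2020) | Residuals and test functions | $O(1)$ per update |

*Note:* Deep IV (Hartford et al., 2017) fits the conditional law of $D$ given $Z$, and is not in general covered.

Under the closedness condition below, Dikkala et al. (2020) give statistical rates for the exact minimax estimator. For functionals, Kallus et al. (2021) give rates that need only realizability, and Jiang and Huang (2020) give related intervals in policy evaluation. The statistical terms in our bounds are of this known kind. Our contribution is the sharp dependence on $K$, which to our knowledge has not been established for NPIV.

#### 2.2.2 Optimization and Communication

The stable centers we use are regularized versions of the Steiner point, whose movement along nested sets was bounded by Bubeck et al. (2020). Martínez-Rubio and Guzmán (2026) turn such bounds into optimization rates. Martínez-Rubio et al. (2026) obtain nearly $K^{-3}$ for smooth minimization over the $\ell_1$ ball, the square of our $K^{-3/2}$; see also Loginov et al. (2026). The exponent $3/2$ also governs matrix games (Kornowski and Shamir, 2025; Karmarkar et al., 2026). We claim no novelty for the movement bound. Those results count gradient or matrix-vector queries, whereas our algorithms use noisy regressions and our lower bounds must allow arbitrary computation within a stage.

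Chain-shaped hard operators are classical (Nemirovsky, 1992). They yield multi-round lower bounds in distributed optimization when the permitted operations are restricted (Arjevani and Shamir, 2015; Chen et al., 2017). We avoid such restrictions by embedding pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020) in an iid IV model. Karbasi and Larsen (2024) study an analogous question for boosting.

## 3 Multi-Stage Machine Learning

Fix a width bound $w\ge1$ and a tolerance $\eta\in[n^{-1/2},1]$. Let $[v]$ round each entry of $v$ toward zero to a multiple of $\eta$. Sending a rounded vector of fitted values takes $O(n\log n)$ bits.

For a nonempty compact convex set $C$ of fitted values, define the *center*
$$c(C)=\mathbb E_\xi\Big[\operatorname*{argmin}_{v\in C}\|\xi/w-v\|_n^2\Big],\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,n). \tag{2}$$
It is the average least-squares fit to pure noise, and it belongs to $C$. An *approximate center* is any element of $C$ within $\eta$ of $c(C)$ in $\|\cdot\|_n$.

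Our theorems hold for any choice of approximate centers, including the exact ones. For classes bounded by one, the bounded differences inequality shows that averaging $O(n\log(2/\alpha'))$ independent fits gives an approximate center with probability at least $1-\alpha'$. These fits run in parallel within one stage.

**Algorithm 1: Multi-Stage Machine Learning**

1. Set $C_1=\mathcal F$.
2. For $k=1,\dots,J$:
   - **Treatment stage.** Choose an approximate center $f_k$ of $C_k$ and send $[f_k]$.
   - **Instrument stage.** With $e_k=([f_k]-Y)/2$, compute $g_k\in\operatorname{argmin}_{g\in\mathcal G}\|e_k-g\|_n^2$ and send $[g_k]$.
   - Set $C_{k+1}=\{f\in C_k:\langle[g_k],f-Y\rangle_n\le4\eta\}$.
3. **Output** $\hat f$, the average of $f_k$ over the $\lceil J/2\rceil$ indices with the smallest $\|[g_k]\|_n$.

The algorithm uses $2J+1$ stages and $O(Jn\log n)$ bits. When $\mathcal F$ is symmetric, its center is zero. The first instrument stage is then the reduced-form regression, up to scale, as in 2SML.

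Two effects give the rate $J^{-3/2}$. A large predicted residual $g_k$ forces the center to move, and the total movement is at most about $w$, so a typical $g_k$ has norm at most about $w/J$. The constraints also prevent each residual from aligning with earlier ones, so averaging gains another factor $J^{-1/2}$.

## 4 Confidence Intervals for Linear Functionals

Suppose $q_0\in\mathcal G$ is a debiasing nuisance, meaning that $\mathbb E[q_0(Z)f(D)]=\mathbb E[m(f;D)]$ for all $f\in\mathcal F$ (Severini and Tripathi, 2012). Then $\theta_0=\mathbb E[q_0(Z)Y]$. Each side thus has its own plug-in formula:
$$u(f)=\frac1n\sum_{i=1}^n m(f;D_i),\qquad v(q)=\langle q,Y\rangle_n.$$

We ask the two sides to defend values that differ by $\gamma$, each subject to moment conditions supplied by the other. One side must soon run out of candidates, which gives a one-sided bound on $\theta_0$. Define
$$\mu_J=\min\Big\{\sqrt{3/J},\ \frac{5w\sqrt{\log(eJ)}}J\Big\},\qquad \gamma=\mu_J^2+37\eta. \tag{3}$$

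**Algorithm 2: Multi-Stage Confidence Interval**

Run steps 1 and 2 in parallel for every $t\in\gamma\mathbb Z\cap[-1,1]$.

1. Set $C_1=\{f\in\mathcal F:u(f)\ge t+\gamma\}$ and $C'_0=\{q\in\mathcal G:v(q)\le t\}$.
2. For $k=1,\dots,J+2$:
   - **Treatment stage.** If $C_k$ is empty, stop and report $(-\infty,t+\gamma+\eta)$. Otherwise choose an approximate center $f_k$, and send $[f_k]$ and $[u(f_k)]$.
   - **Instrument stage.** Set $C'_k=\{q\in C'_{k-1}:|\langle q,[f_k]\rangle_n-[u(f_k)]|\le4\eta\}$. If it is empty, stop and report $(t-\eta,\infty)$. Otherwise choose an approximate center $q_k$ and send $[q_k]$.
   - Set $C_{k+1}=\{f\in C_k:|\langle[q_k],f-Y\rangle_n|\le4\eta\}$.
3. **Output** $\hat I$, the intersection of $[-1,1]$ with all reported half-lines. Let $\hat\theta$ be its midpoint, or zero if it is empty.

This uses $2J+5$ stages and $O(Jn^{3/2}\log n)$ bits.

## 5 Theoretical Guarantees

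We state the upper bounds, then the lower bounds, and then combine them. Proofs are in the appendices.

**Assumption 1** (Function Classes). *We have $|Y|\le1$ and $f_0\in\mathcal F$. The classes $\mathcal F$ and $\mathcal G$ are convex, symmetric about zero and uniformly bounded by one, and their sets of fitted values on any sample are closed. Both have Gaussian width at most $w$, where $w\ge1$.*

**Assumption 2** (Closedness). *$\mathcal Tf\in\mathcal G$ for every $f\in\mathcal F$.*

**Assumption 3** (Functional). *The class $\{m(f;\cdot):f\in\mathcal F\}$ is bounded by one and has Gaussian width at most $w$. On any sample, the set of vectors $(f(d_i),m(f;d_i))_{i\le n}$ is closed. Some $q_0\in\mathcal G$ is a debiasing nuisance.*

As usual, we take the suprema below to be measurable. For a level $\alpha\in(0,1)$, set
$$\eta=c_0\,\frac{w+\sqrt{\log(2/\alpha)}}{\sqrt n}, \tag{4}$$
where $c_0\ge1$ is the universal constant in Lemma 1. We suppose $\eta\le1$, since otherwise trivial outputs satisfy all the upper bounds.

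### 5.1 Upper Bounds

**Theorem 1** (Structural Function). *Under Assumptions 1 and 2, the following hold with probability at least $1-\alpha$.*

*(a) For every $J\ge1$, Algorithm 1 satisfies*
$$\|\mathcal T(\hat f-f_0)\|\le28\sqrt\eta+\min\Big\{\frac6J,\ \frac{15w\sqrt{\log(eJ)}}{J^{3/2}}\Big\}.$$

*(b) Suppose also that, for a known $\tau\ge1$,*
$$\|f-f_0\|\le\tau\|\mathcal T(f-f_0)\|\quad\text{for all }f\in\mathcal F. \tag{5}$$
*For every $R\ge1$, a restarted version of Algorithm 1 with $2\lceil6\tau\rceil R+1$ stages satisfies $\|\hat f-f_0\|\le58\tau\sqrt\eta+2^{-R}$.*

**Theorem 2** (Linear Functionals). *Under Assumptions 1 and 3, for every $J\ge1$, the interval from Algorithm 2 contains $\theta_0$ with probability at least $1-\alpha$. Its length is at most*
$$76\eta+\min\Big\{\frac6J,\ \frac{50w^2\log(eJ)}{J^2}\Big\}.$$

Theorem 2 does not require closedness, identification of $f_0$, or a bound on ill-posedness.

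### 5.2 Lower Bounds

By *stump ensembles* on $\{\pm1\}^N$ we mean the class $\{x\mapsto\beta^\top x:\|\beta\|_1\le1\}$. Its Gaussian width is at most $\sqrt{2\log(2N)}$.

**Theorem 3** (Iteration Is Necessary). *Let $K\ge1$ and $B\ge n$ be integers. Let $L$ be the odd number in $\{K,K+1\}$, and let $N=10^4L^5B^2$. Consider any $K$-stage procedure with budget $B$, with either known classes or shared data. For each inequality below, there is an instance of the stated kind in which it holds with probability at least $0.4$. In every instance, $f_0$ is identified within $\mathcal F$.*

*(a) With stump ensembles in dimension $N$, under Assumptions 1–3,*
$$\|\mathcal T(\hat f-f_0)\|\ge\frac1{2L^{3/2}},\qquad |\hat\theta-\theta_0|\ge\frac1{2L^2}.$$

*(b) For any given $w\ge1$, under Assumptions 1–3 with that $w$,*
$$\|\mathcal T(\hat f-f_0)\|\ge\frac a{2L},\qquad |\hat\theta-\theta_0|\ge\frac{a^2}{2L},\qquad\text{where }a=\min\Big\{1,\frac w{\sqrt{2L\log(2N)}}\Big\}.$$

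*(c) For any given $\tau>1$, with stump ensembles in dimension $N$, under Assumptions 1, 2 and condition (5),*
$$\|\hat f-f_0\|\ge\frac2{\tau+1}\Big(\frac{\tau-1}{\tau+1}\Big)^L.$$

*With shared data, the points of each domain are relabeled by integers. Then $D$ and $Z$ are scalar, and the classes are relabeled copies of those above.*

**Remark 1.** For $K=2$, part (a) gives a weak error above $0.09$ at every sample size. Yet with a polynomial budget, the reduced form and every other first-stage regression can be learned at rate $(\log n/n)^{1/4}$. Some additional condition, such as Assumption 5 of Bruns-Smith (2025), is therefore unavoidable for any two-stage procedure.

**Remark 2.** For $\tau\ge2$ and targets $\varepsilon\le\tau^{-2}/4$, part (c) shows that strong error $\varepsilon$ requires $\Omega(\tau\log(1/\varepsilon))$ stages. Theorem 1(b) matches this whenever $\varepsilon\ge116\tau\sqrt\eta$.

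### 5.3 The Number of Stages

An *ensemble* is the convex hull of a set of base learners, each bounded by one, and their negatives. Below, the minimax error is the smallest worst-case expected error of a $K$-stage procedure. The worst case is over distributions, classes and functionals of the stated kind.

**Corollary 1** (Minimax Error with $K$ Stages). *Fix integers $b\ge3$ and $c\ge2b+6$, and let $B=n^b$ and $1\le K\le n$. For large $n$, the following hold up to factors polylogarithmic in $n$, with either known classes or shared data.*

1. *For ensembles of at most $n^c$ base learners under Assumptions 1 and 2, the minimax weak error is $n^{-1/4}+K^{-3/2}$.*
2. *For the same ensembles under Assumptions 1 and 3, the minimax error for $\theta_0$ is $n^{-1/2}+K^{-2}$.*
3. *For general classes under Assumptions 1 and 2 with a given $w\in[1,\sqrt n]$, the minimax weak error is $(w^2/n)^{1/4}+\min\{K^{-1},wK^{-3/2}\}$.*

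In parts 1 and 3, the first term is also the minimax rate for predicting the reduced form. In part 3, reaching it takes about $\min\{(n/w^2)^{1/4},w^{1/3}n^{1/6}\}$ stages. This is at most $n^{1/5}$, with equality at $w=n^{1/10}$.

**Example (Tree Ensembles):** There are polynomially many $\pm1$-valued trees of fixed depth on polynomially many binary features, so $w=O(\sqrt{\log n})$. Under the respective assumptions, Algorithm 1 reaches weak error of about $n^{-1/4}$ in about $n^{1/6}$ stages, and Algorithm 2 gives an interval of length about $n^{-1/2}$ in about $n^{1/4}$ stages. Neither exponent can be improved in the setting of Corollary 1, even for trees with one split. In particular, a debiased estimator that is uniformly root-$n$ consistent needs $\Omega(n^{1/4})$ stages, however it fits its two nuisances.

## 6 Conclusion

With bounded, correctly specified convex classes, NPIV attains the worst-case accuracy of its reduced form, but it can take polynomially many stages to do so. We have determined that number up to logarithms, along with its counterpart for linear functionals of ensembles.

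Our algorithms assume exact constrained least-squares fits, and we have not evaluated them empirically. The hard instances have long chains of dependence between treatment features and instruments. The results of Bruns-Smith (2025) suggest that such chains may be short in many economic datasets. Characterizing the number of stages that a given distribution needs is a natural next step.

## A Two Lemmas

### A.1 Uniform Deviations

**Lemma 1.** *There is a universal $c_0\ge1$ such that, under Assumption 1 and with $\eta$ as in (4), the following event $\mathcal E$ has probability at least $1-\alpha$:*
$$|\langle a,a'\rangle_n-\langle a,a'\rangle|\le\eta\quad\text{for all }a,a'\in\mathcal F\cup\mathcal G\cup\{Y\}.$$
*Under Assumption 3, $\mathcal E$ may also include $|u(f)-\mathbb E\,m(f;D)|\le\eta$ for all $f\in\mathcal F$.*

*Proof.* The class $\mathcal A=\operatorname{conv}(\mathcal F\cup\mathcal G\cup\{\pm Y\})$ is symmetric and bounded by one, with Gaussian width at most $2w+1$. Its Rademacher complexity is therefore $O(w/\sqrt n)$. By symmetrization and contraction, $\sup_{a\in\mathcal A}|\|a\|_n^2-\|a\|^2|$ has expectation $O(w/\sqrt n)$. By bounded differences, it exceeds its expectation by $O(\sqrt{\log(2/\alpha)/n})$ with probability at most $\alpha/2$.

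The first claim follows from $aa'=(\frac{a+a'}2)^2-(\frac{a-a'}2)^2$. Symmetrization and bounded differences give the second. ∎

### A.2 Movement of the Centers

The next lemma adapts the Steiner point argument of Bubeck et al. (2020).

**Lemma 2.** *Let $C_1\supseteq\dots\supseteq C_{J+1}$ be nonempty compact convex subsets of the unit ball of $\|\cdot\|_n$, with $\mathbb E\sup_{v\in C_1}\langle\xi,v\rangle_n\le w$ and $w\ge1$. Then $d_k=\|c(C_k)-c(C_{k+1})\|_n$ satisfies $J^{-1}\sum_{k=1}^Jd_k\le\mu_J$.*

*Proof.* We work in $\mathbb R^n$ with inner product $\langle\cdot,\cdot\rangle_n$, in which $\xi$ is a standard Gaussian vector. Define
$$H_k(x)=\max_{v\in C_k}\big\{\langle x,v\rangle_n-\tfrac w2\|v\|_n^2\big\}.$$
The maximizer is the projection of $x/w$ onto $C_k$, and it equals $\nabla H_k(x)$. Hence $c(C_k)=\mathbb E\nabla H_k(\xi)$.

Put $\Delta_k=H_k-H_{k+1}\ge0$ and $b_k=\mathbb E\Delta_k(\xi)$. Since $\mathbb EH_1(\xi)\le w$ and $\mathbb EH_{J+1}(\xi)\ge-w/2$, we have $\sum_kb_k\le3w/2$.

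Strong concavity and $C_{k+1}\subseteq C_k$ give $\Delta_k\ge\frac w2\|\nabla\Delta_k\|_n^2$. By Jensen's inequality, $d_k^2\le2b_k/w$. Thus $\sum_kd_k^2\le3$, and the average of the $d_k$ is at most $\sqrt{3/J}$.

For the other bound, Gaussian integration by parts gives $c(C_k)-c(C_{k+1})=\mathbb E[\xi\Delta_k(\xi)]$. So $d_k=\mathbb E[\nu\Delta_k(\xi)]$, where $\nu\sim\mathcal N(0,1)$ is the component of $\xi$ in a suitable unit direction. Since $\|\nabla\Delta_k\|_n\le2$, the Gaussian Poincaré inequality gives $(\mathbb E\Delta_k^2)^{1/2}\le b_k+2$. For $\ell\ge0$ we also have $\mathbb E(\nu-\ell)_+^2\le e^{-\ell^2/2}$. Therefore
$$d_k\le\ell b_k+\mathbb E[(\nu-\ell)_+\Delta_k]\le\ell b_k+e^{-\ell^2/4}(b_k+2).$$
Taking $\ell=2\sqrt{\log J}$ and summing gives $\sum_kd_k\le w(3\sqrt{\log J}+3.5)\le5w\sqrt{\log(eJ)}$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

We work on $\mathcal E$. For any $g\in\mathcal G$, (1) gives $\langle g,f_0-Y\rangle=0$. Sampling and rounding each contribute at most $2\eta$, so
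$$|\langle[g],f_0-Y\rangle_n|\le4\eta. \tag{6}$$
Hence $f_0\in C_k$ for all $k$. Undoing the rounding in the constraints also gives
$$\langle g_k,f-Y\rangle_n\le6\eta\quad\text{for all }f\in C_{k+1}. \tag{7}$$

We prove a bound that holds for any rule for choosing the $f_k\in C_k$. Let $c_k\in C_k$, for $k\le J+1$, be any points such that $\|f_k-c_k\|_n\le\eta$ for $k\le J$. Put $d_k=\|c_k-c_{k+1}\|_n$ and $\mu=J^{-1}\sum_kd_k$. We claim that
$$\|\mathcal T(\hat f-f_0)\|\le28\sqrt\eta+3\mu/\sqrt J. \tag{8}$$

**Each regression is accurate.** Let $r_k=\mathcal T(f_k-f_0)/2$, which lies in $\mathcal G$ by Assumptions 1 and 2. For every $g\in\mathcal G$ we have $|\langle g,e_k\rangle_n-\langle g,r_k\rangle|\le3\eta/2$, and so
$$|\langle g,e_k-g_k\rangle_n-\langle g,r_k-g_k\rangle|\le5\eta/2.$$
Take $g=(r_k-g_k)/2\in\mathcal G$. The first inner product is nonpositive, by the optimality of $g_k$ over a convex set. Thus
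$$\|g_k-r_k\|^2\le5\eta. \tag{9}$$

**Large residuals force movement.** Optimality of $g_k$ and $0\in\mathcal G$ give $\|g_k\|_n^2\le\langle g_k,e_k\rangle_n$. Using $\|[f_k]-c_k\|_n\le2\eta$, and then (7) at $c_{k+1}$,
$$2\|g_k\|_n^2\le\langle g_k,c_k-Y\rangle_n+2\eta\le\|g_k\|_nd_k+8\eta.$$
Hence $\|g_k\|_n\le d_k/2+2\sqrt\eta$.

At least $s=\lceil J/2\rceil$ indices have $d_k\le2\mu$. Every index selected by the algorithm therefore has $\|[g_k]\|_n\le\mu+2\sqrt\eta$. Undoing the rounding and passing to the population norm gives $\|g_k\|\le\rho:=\mu+4\sqrt\eta$ for these indices.

**Residuals do not align.** For $j<k$, (7) and Lemma 1 give
$$\langle g_j,r_k\rangle=\tfrac12\langle g_j,f_k-Y\rangle\le4\eta.$$
Let $U_i$ be the sum of the first $i$ selected $g_k$, in increasing order of $k$, and let $A=\max_{i\le s}\|U_i\|$. If $k$ is the $i$th selected index, then
$$\|U_i\|^2-\|U_{i-1}\|^2=2\langle U_{i-1},r_k\rangle+2\langle U_{i-1},g_k-r_k\rangle+\|g_k\|^2\le8s\eta+2\sqrt{5\eta}\,A+\rho^2.$$
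Summing gives $A^2\le8s^2\eta+2s\sqrt{5\eta}\,A+s\rho^2$, and so
$$A/s\le2\sqrt{5\eta}+\sqrt{8\eta}+\rho/\sqrt s.$$
By (9), $\|\mathcal T(\hat f-f_0)\|\le2A/s+2\sqrt{5\eta}$. This proves (8).

**Part (a).** Take $c_k=c(C_k)$ in (8) and apply Lemma 2.

**Part (b).** Given a preliminary estimate $\bar f\in\mathcal F$, run Algorithm 1 with $f_k=c_k$ equal to the $\|\cdot\|_n$-projection of $\bar f$ onto $C_k$. Since $c_{k+1}\in C_k$,
$$d_k^2\le\|c_{k+1}-\bar f\|_n^2-\|c_k-\bar f\|_n^2.$$
As $f_0\in C_{J+1}$, it follows that $\sum_kd_k^2\le\|f_0-\bar f\|_n^2\le\|f_0-\bar f\|^2+4\eta$. Hence $\mu\le(\|\bar f-f_0\|+2\sqrt\eta)/\sqrt J$. With $J=\lceil6\tau\rceil$, (5) and (8) give
$$\|\hat f-f_0\|\le29\tau\sqrt\eta+\tfrac12\|\bar f-f_0\|.$$
Start from $\bar f=0$ and repeat $R$ times, passing each output to the next run. The event $\mathcal E$ covers all runs. ∎

### B.2 Proof of Theorem 2

**Coverage.** On $\mathcal E$, (6) shows that $f_0$ satisfies every constraint added to $C_1$. If some $C_k$ is empty, then $u(f_0)<t+\gamma$, and so $\theta_0<t+\gamma+\eta$.

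Similarly, $|\langle q_0,f\rangle_n-u(f)|\le2\eta$ for all $f\in\mathcal F$, and rounding adds at most $2\eta$. So $q_0$ satisfies every constraint added to $C'_0$. If some $C'_k$ is empty, then $v(q_0)>t$, and so $\theta_0>t-\eta$. Finally $|\theta_0|\le1$, so $\theta_0\in\hat I$.

**Every run stops.** Suppose some run does not. Undoing the rounding in the constraints gives
$$|\langle q_j,f_k\rangle_n-u(f_k)|\le6\eta\quad(j\ge k),\qquad |\langle q_j,f_k\rangle_n-v(q_j)|\le6\eta\quad(j<k).$$
For $k=2,\dots,J+1$, expand the following inner product into four terms. The two occurrences of $v(q_{k-1})$ cancel, leaving
$$\langle q_k-q_{k-1},f_k-f_{k+1}\rangle_n\ge u(f_k)-v(q_k)-24\eta\ge\gamma-24\eta.$$

Let $d_k=\|c(C_k)-c(C_{k+1})\|_n$ and $d'_k=\|c(C'_{k-1})-c(C'_k)\|_n$, both at most $2$. The left side is at most $(d_k+2\eta)(d'_k+2\eta)\le d_kd'_k+12\eta$. By Lemma 2, some $k$ in this range has $d_k+d'_k\le2\mu_J$, and hence $d_kd'_k\le\mu_J^2$. Then $\gamma\le\mu_J^2+36\eta$, contradicting (3).

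**Length.** Suppose $\theta',\theta''\in\hat I$ and $\theta''-\theta'\ge2\gamma+2\eta$. Some grid point $t$ satisfies $\theta'\le t-\eta$ and $t+\gamma+\eta\le\theta''$. Whichever half-line that run reports, it excludes one of the two points. So $\hat I$ has length at most $2\gamma+2\eta=2\mu_J^2+76\eta$. ∎

## C Proof of Theorem 3

We define a bit that cannot be learned in few rounds of communication. We then build an IV model in which any accurate estimate reveals that bit.

### C.1 Pointer Chasing

Let $M=100L^2B$, so that $N=LM^2$. Let $h_1,\dots,h_L:\mathbb Z_M\to\mathbb Z_M$ be independent uniformly random functions. The instrument side holds those with odd index, including $h_L$, and the treatment side holds the rest. Define
$$y_0=y_1=0,\qquad y_{t+1}=y_{t-1}+h_t(y_t),\qquad \zeta=(-1)^{h_L(y_L)}.$$
The next lemma is a variant of the classical pointer-chasing bound, proved by the usual round-by-round argument.

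**Lemma 3.** *After at most $L-1$ exchanges of messages totaling at most $B$ bits, any guess of $\zeta$ by the treatment side is wrong with probability at least $0.44$.*

*Proof.* Condition on the random numbers, so that the protocol is deterministic, and pad it to $L-1$ exchanges. Let $V_k$ consist of the first $k$ exchanges and $h_1,\dots,h_k$. It determines $y_0,\dots,y_{k+1}$. The pairs of inputs consistent with a value of $V_k$ form a product set, so the two sides' inputs are independent given $V_k$.

Let $\varepsilon_k$ be the expected total variation distance between the law of $h_{k+1}(y_{k+1})$ given $V_k$ and the uniform law. Then $\varepsilon_0=0$.

Fix $k\le L-2$, and let $\omega$ be the message sent in exchange $k+1$ by the holder of $h_{k+2}$. Everything in $V_{k+1}$ beyond $(V_k,\omega)$ is a function of $V_k$ and the other side's input. So $h_{k+2}$ has the same law given $V_{k+1}$ as given $(V_k,\omega)$. Let $\delta(y)\in[0,1]$ be the distance from uniform of $h_{k+2}(y)$ given $(V_k,\omega)$. Then $\varepsilon_{k+1}=\mathbb E\,\delta(y_{k+2})$.

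Given $V_k$, the pointer $y_{k+2}=y_k+h_{k+1}(y_{k+1})$ is independent of $\omega$, and its expected distance from uniform is $\varepsilon_k$. By Pinsker's and Jensen's inequalities,
$$\varepsilon_{k+1}\le\varepsilon_k+\frac1M\sum_y\mathbb E\,\delta(y)\le\varepsilon_k+\Big(\frac1{2M}\sum_yI\big(h_{k+2}(y);V_k,\omega\big)\Big)^{1/2}.$$
The entries of $h_{k+2}$ are independent, so the sum of mutual informations is at most $I(h_{k+2};V_k,\omega)$. This is at most $B\log2$, because $h_{k+2}$ is independent of $h_1,\dots,h_k$ and the messages contain at most $B$ bits.

Each step therefore adds at most $0.06/L$, and $\varepsilon_{L-1}\le0.06$. Given $V_{L-1}$, the treatment side's guess is independent of $h_L$. Since $M$ is even, it is correct with probability at most $1/2+\varepsilon_{L-1}$. ∎

### C.2 The IV Model

**A folded path.** Let $\mathcal P=\mathbb Z_M^2$ and $o=(0,0)$. Define permutations of $\mathcal P$ by
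$$\pi_t(y,y')=(y',\,y+h_t(y')),\qquad \pi_{2L-t}=\pi_t^{-1}\qquad(1\le t<L),$$
and let $\pi_L$ and $\pi_{2L}$ be the identity. Define signs $s_L(y,y')=(-1)^{h_L(y')}$ and $s_t\equiv1$ for $t\ne L$. The instrument side knows $(\pi_t,s_t)$ for odd $t$, and the treatment side knows them for even $t$.

Set $p_0=o$ and $p_t=\pi_t(p_{t-1})$. Then $p_{L-1}=(y_{L-1},y_L)$, so $s_L(p_{L-1})=\zeta$. The path then retraces its steps, so $p_{2L-1}=o$.

**The data.** Fix $\kappa\in\{1,L\}$, $\lambda\in[1/2,1)$ and $a>0$, and put $r=(1-\lambda)/\lambda$. For one observation, draw independent uniform signs $W_{t,p}$ for $0\le t\le2L$ and $p\in\mathcal P$. Independently draw $S\in\mathbb Z_{2\kappa}$, with probability $\lambda/\kappa$ on each odd residue and $(1-\lambda)/\kappa$ on each even residue. With congruences modulo $2\kappa$, define
$$X_{t,p}=W_{t-1,p}\,\mathbf 1\{S\equiv t-1\}+s_t(p)\,W_{t,\pi_t(p)}\,\mathbf 1\{S\equiv t\}\qquad(1\le t\le2L),$$
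$$Z=(X_{t,p})_{t\text{ odd}},\qquad D=(X_{t,p})_{t\text{ even}},\qquad Y=\frac ar\,W_{0,o}\,\mathbf 1\{S\equiv0\}.$$
We call $t$ the layer. Both $D$ and $Z$ have $N$ coordinates.

Given the parity of $S$, the nonzero layers of $Z$ form a uniformly random odd residue class. Their entries are independent uniform signs, because they use distinct $W$'s. The same holds for $D$ with even residues. This has three consequences:

- The parity of $S$ is independent of $Z$, and it is also independent of $D$.
- The marginal laws of $D$ and $Z$ do not depend on $h$.
- On each side, the coordinates are orthogonal, with second moment $1/\kappa$.

**Conditional expectations.** For $1\le t<2L$, the definition gives
$$X_{t+1,\pi_t(p)}=s_t(p)X_{t,p}\quad\text{whenever }S\text{ and }t\text{ have the same parity}. \tag{10}$$
Moreover, $Z$ does not use $W_{2L,\cdot}$ and $D$ does not use $W_{0,\cdot}$. For even $t$, with $p'=\pi_{t-1}^{-1}(p)$, we therefore have
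$$\mathcal TX_{t,p}=\lambda\,s_{t-1}(p')X_{t-1,p'}+(1-\lambda)\,s_t(p)X_{t+1,\pi_t(p)}, \tag{11}$$
where the last term is omitted when $t=2L$.

On coefficient vectors, $\mathcal T$ is thus $\lambda$ times a signed permutation plus $1-\lambda$ times a partial signed permutation. It increases neither the total $\ell_1$ norm nor the largest $\ell_1$ norm of a layer. For linear $f$, it satisfies $\|\mathcal Tf\|\ge(2\lambda-1)\|f\|$. It is also block triangular with invertible diagonal blocks, so it is injective on linear functions.

**The structural function.** Let $x_t=X_{t,p_{t-1}}$ for $1\le t\le L$ and $x_t=\zeta X_{t,p_{t-1}}$ for $L<t\le2L$. Set $x_0=x_{2L+1}=0$. By (11), $\mathcal Tx_{2j}=\lambda(x_{2j-1}+rx_{2j+1})$. Define
$$f_0=a\sum_{j=1}^L(-r)^{j-1}x_{2j}.$$
The sum for $\mathcal Tf_0$ telescopes to $a\lambda x_1$. Since $Y=(a/r)\,x_1\mathbf 1\{S\text{ even}\}$, we also have $\mathbb E[Y|Z]=a\lambda x_1$. So (1) holds.

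Write $X_*=X_{2L,o}$, a fixed coordinate of $D$. Because $x_{2L}=\zeta X_*$ and $L$ is odd,
$$\langle X_*,f_0\rangle=\zeta\,a\,r^{L-1}/\kappa. \tag{12}$$

**The functional.** When $\lambda=1/2$, (10) similarly gives $\mathbb E[x_{2j-1}|D]=(x_{2j-2}+x_{2j})/2$. The function $\chi=\zeta\sum_{j=1}^L(-1)^{L-j}x_{2j-1}$ of $Z$ then satisfies
$$\mathbb E[\chi|D]=X_*/2,\qquad \|\chi\|^2=L/\kappa. \tag{13}$$
Let $m(f;D)=\frac a2X_*f(D)$. Then $q_0=a\chi$ is a debiasing nuisance, and (12) gives
$$\theta_0=\zeta a^2/(2\kappa). \tag{14}$$

**Parameter choices.**

- For part (a), take $\kappa=1$, $\lambda=1/2$ and $a=1/L$, with stump ensembles.
- For part (b), take $\kappa=L$, $\lambda=1/2$ and $a$ as stated. Let $\mathcal F$ and $\mathcal G$ be the linear functions, on the supports of $D$ and $Z$, whose coefficients have $\ell_1$ norm at most $a$ in each layer.
- For part (c), take $\kappa=1$, $\lambda=(\tau+1)/(2\tau)$ and $a=r(1-r)$, with stump ensembles. Here $r=(\tau-1)/(\tau+1)$ and $2\lambda-1=1/\tau$, so (5) holds.

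In part (b), each point has exactly one nonzero layer, so the classes are bounded by $a\le1$. If $n_t$ sample points lie in layer $t$, the Gaussian maximal inequality bounds the width by
$$a\sum_t\sqrt{2\log(2N)\,n_t/n}\le a\sqrt{2L\log(2N)}\le w.$$

In all three cases, $|Y|\le a/r\le1$ and $f_0\in\mathcal F$. Closedness and identification follow from (11). In parts (a) and (b), $q_0\in\mathcal G$. Multiplying by $aX_*/2\in[-1,1]$ does not increase Gaussian width, so Assumption 3 holds. None of $\mathcal F$, $\mathcal G$ and $m$ depends on $h$.

### C.3 The Reduction

**Known classes.** Given their pointer-chasing inputs, the two sides draw $n$ copies of $(S,W)$ from shared randomness. Without communicating, both can compute $Y_i$, the treatment side can compute $D_i$, and the instrument side can compute $Z_i$. They then run the IV procedure, which uses $K-1\le L-1$ exchanges.

The treatment side guesses $\zeta$ to be the sign of $\langle X_*,\hat f\rangle$, which it can compute because the law of $D$ is known. For a procedure that estimates $\theta_0$, it uses the sign of $\hat\theta$. By Lemma 3, there is an $h$ for which the guess is wrong with probability at least $0.44$.

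Suppose the guess from $\hat f$ is wrong. Then (12) gives
$$|\langle X_*,\hat f-f_0\rangle|\ge a\,r^{L-1}/\kappa.$$
Part (c) follows by Cauchy–Schwarz. When $\lambda=1/2$, we have $r=1$, and (13) gives
$$\|\mathcal T(\hat f-f_0)\|\ge\frac{|\langle\chi,\mathcal T(\hat f-f_0)\rangle|}{\|\chi\|}=\frac{|\langle X_*,\hat f-f_0\rangle|}{2\|\chi\|}\ge\frac a{2\sqrt{\kappa L}}.$$
If the guess from $\hat\theta$ is wrong, (14) gives $|\hat\theta-\theta_0|\ge a^2/(2\kappa)$. Substituting the parameter choices proves parts (a) and (b).

**Shared data.** Relabel the finite supports of $D$ and $Z$ by independent uniformly random bijections onto initial segments of the integers. Transport $\mathcal F$, $m$ and $\mathcal G$ accordingly. This preserves all assumptions and errors.

Each of $D$ and $Z$ contains at least $M^2$ independent signs. So, except with probability at most $n^22^{-M^2}<0.01$, the $D_i$ are distinct and the $Z_i$ are distinct. On that event, the observed labels are uniform samples without replacement, independent of $h$ and of the original data.

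The sides can therefore draw these labels from shared randomness. Each then privately draws its own bijection, uniformly among those that map its simulated observations to the labels. Outside the exceptional event, this reproduces the relabeled experiment exactly, with the full dataset visible to both sides. The treatment side undoes its relabeling and guesses as before. By Lemma 3, the guess in the relabeled experiment is wrong with probability at least $0.43$ on average, and hence for some fixed instance. ∎

## D Proof of Corollary 1

**Upper bounds.** Apply Theorems 1 and 2 with $\alpha=1/n$ and the largest $J$ that fits in $K$ stages. If no $J\ge1$ fits, output zero. The failure event contributes $O(1/n)$ to the expected error, and for large $n$ the messages fit in $n^3$ bits. For ensembles, take $w=\sqrt{2\log(2n^c)}$. By linearity, this also bounds the width of $\{m(f;\cdot):f\in\mathcal F\}$.

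**Lower bounds in $K$.** These follow from Theorem 3, since $N\le n^{2b+6}$ for large $n$.

**Lower bounds in $n$.** We use Assouad's argument with $D=Z$. Let $\psi_1,\dots,\psi_k$ be orthogonal, with $\sum_j|\psi_j|\le1/2$ and $\|\psi_j\|^2=v\le1/(16n)$. Let $Y\in\{\pm1\}$ have conditional mean $f_0=\sum_j\sigma_j\psi_j$, for independent uniform signs $\sigma_j$.

Flipping one sign changes the sample law by at most $16nv/3\le1/3$ in Kullback–Leibler divergence. By Pinsker's inequality, any guess of $\sigma_j$ is wrong with probability at least $1/4$. Let $H\le k$ count the indices at which the sign of $\langle\hat f,\psi_j\rangle$ is wrong. Then
$$\mathbb E\|\hat f-f_0\|\ge\mathbb E\sqrt{vH}\ge\sqrt{v/k}\;\mathbb EH\ge\sqrt{kv}/4.$$

For part 1, take $D$ uniform on $\{\pm1\}^k$, with stump ensembles, $k=\lceil2\sqrt n\rceil$ and $\psi_j=D_j/(2k)$. This gives order $n^{-1/4}$.

For part 2, use the same family with $m(f;D)=D_1f(D)$ and $q_0=Z_1$. Then $\theta_0=\sigma_1/(2k)$, which gives order $n^{-1/2}$.

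For part 3, take $D$ uniform on $\{1,\dots,k\}$, with $k=\lceil w\sqrt n\rceil$, $\rho=\frac14\sqrt{k/n}$ and $\psi_j=\rho\,\mathbf 1\{D=j\}$. The classes $\mathcal F=\mathcal G=[-\rho,\rho]^k$ have width at most $\rho\sqrt k\le w$, and the bound has order $(w^2/n)^{1/4}$.

Since $D=Z$ in these families, the bounds for parts 1 and 3 also apply to predicting the reduced form. Least squares attains them up to logarithms, by (9) with $f_k=0$. ∎
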